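# Fictitious Inputs versus Parameter Estimates: An Exponential Trade-off for a Class of Collocated Adaptive Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The collocated adaptive controller of Romano, Pucci and Nori adds one fictitious input for each passive joint, and in return estimates only the base parameters. We determine, up to a polynomial factor, the cost of using fewer such inputs on an explicit rigid robot with $k$ passive joints and $6k+2$ base parameters. We consider analytic laws that measure no accelerations, are exact for a nominal plant, and adapt only through an error signal. We require a uniform bound on the sum of squared final velocity errors over any sequence of trials, of any durations. Every Lyapunov function of the Slotine–Li type gives such a bound. In this class, a law with $j<k$ fictitious inputs needs at least $2^{k-j}/(2k+1)$ estimates, however small the uncertainty. We construct a law that uses at most $(8k+3)2^{k-j}$. A law of polynomial order in this class can therefore drop $O(\log k)$ of the $k$ fictitious inputs, and no more.

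## I. Introduction

Adaptive control of fully actuated manipulators rests on the linearity of their dynamics in a set of base parameters [1], [2]. Passive joints spoil this structure. The dynamics of the actuated, or *collocated*, joints is obtained by eliminating the passive accelerations, and the result is a rational function of the parameters.

Several remedies are available. One can measure the accelerations [3], [4]. One can clear denominators and treat each product of parameters as a new unknown; implicit and fractional parameterizations are studied in [5], [6]. Romano, Pucci and Nori [7] avoid both. Their controller integrates one *fictitious input* per passive joint to obtain a copy of the passive velocity. It then adapts on the complete dynamics, which is linear in the base parameters.

It is natural to ask whether a better design could spare most of these inputs. There are grounds for optimism. Tuning functions removed the overparameterization of adaptive backstepping [8], and monotone nonlinear parameterizations can be handled without extra estimates [9], [10]. These results give sufficient conditions only. The lower bounds for adaptive control that we know of concern other resources, such as learning time [11], and do not address this question.

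The present paper answers it for a class of laws that contains those of [1] and [7]. The laws are analytic, exact for a nominal plant, and driven by an error signal. Their errors must remain summable, with a uniform bound, when the robot is restarted at will and the estimates are kept. On a suitable robot, each omitted fictitious input then doubles the number of estimates required, up to an overall factor polynomial in the number of joints. This holds even if the remaining inputs copy arbitrary analytic combinations of the passive velocities.

Two ideas come from complexity theory. The update of the estimates must represent the sign of an acceleration error linearly, in the spirit of sign-rank [12]. The dimension of this representation is bounded by counting partial derivatives [13] of an extremal monomial [14]. Everything needed from these methods is proved below.

Section II recalls the model and the controller of [7]. Section III defines the class of laws and states the two bounds. Section IV discusses their consequences and scope. The proofs of the bounds are in the Appendix.

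## II. Background

### A. Notation

- The Euclidean norm is $|\cdot|$, and "analytic" means real analytic.
- For $S\subseteq\{1,\dots,k\}$, the vector $v_S$ collects the entries of $v$ indexed by $S$. The indicator vector of $S$ is $1_S$, and $1_i:=1_{\{i\}}$.
- For $\beta\in\mathbb Z^k$, we write $\delta^\beta:=\prod_i\delta_i^{\beta_i}$ and $\operatorname{supp}\beta:=\{i:\beta_i\ne0\}$.
- For a matrix $Q$, let $\Pi(Q):=\det(Q^\top Q)I-Q\operatorname{adj}(Q^\top Q)Q^\top$. This is polynomial in $Q$. If $Q$ has independent columns, it is a positive multiple of the orthogonal projector onto $\ker Q^\top$. If $Q$ has no columns, it is $I$.

### B. System modeling and properties

Consider a Lagrangian system with viscous friction,

$$M(q,\pi)\ddot q+b(q,\dot q,\pi)=\begin{pmatrix}0_k\\ \bar\tau\end{pmatrix},\qquad q=\begin{pmatrix}q_n\\ q_c\end{pmatrix}. \tag{1}$$

Here $q_n\in\mathbb R^k$ is passive, $q_c\in\mathbb R^m$ is actuated, and $\pi\in\mathbb R^p$ contains the base parameters. The vector $b$ collects the Coriolis, gravity and friction terms. We fix a nominal value $\pi^0$ and assume the following.

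**Property 1.** For each $\pi$, the matrix $M(q,\pi)$ is symmetric and bounded in $q$. The matrix $M(q,\pi^0)$ is uniformly positive definite.

**Property 2.** The maps $M$ and $b$ are analytic, and linear in $\pi$.

Only values of $\pi$ near $\pi^0$ are regarded as plants, so that $M$ is uniformly positive definite. The tracking error for a $C^2$ reference $r(t)\in\mathbb R^m$ is $e:=q_c-r$.

### C. A known adaptive control result

Let $s:=\dot q-\xi$, and let $Y=Y(q,\dot q,\xi,\dot\xi)$ be the Slotine–Li regressor. With $s$, $\xi$ and $Y$ partitioned like $q$, the controller of [7] can be written as

$$\bar\tau=Y_c\hat\pi-Ks_c,\qquad \dot{\hat\pi}=-\Gamma Y^\top s,\qquad \dot\xi_c=\ddot r-\Lambda_1\dot e-\Lambda_2e,\qquad Y_n\hat\pi=K_ns_n. \tag{2}$$

The gains are positive definite, and all except $\Gamma$ are required to be diagonal. For $\hat\pi$ near $\pi^0$, the last equation determines the $k$ fictitious inputs $\dot\xi_n$.

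Put $w:=\Lambda_2^{-1}(\dot r-\Lambda_1e-\xi_c)$. The proof of [7, Theorem 1] shows that

$$V=\tfrac12s^\top Ms+e^\top K\Lambda_1e+w^\top\Lambda_1K\Lambda_2w+\tfrac12(\hat\pi-\pi)^\top\Gamma^{-1}(\hat\pi-\pi) \tag{3}$$

does not increase along solutions. From this, [7] obtains local stability, and convergence of $e$ when $\dot q_n$, $r$, $\dot r$ and $\ddot r$ are bounded.

## III. Main theoretical results

### A. The class of laws

We keep the architecture of (2) and let its maps be arbitrary. Write $X:=(q,\dot q,r,\dot r)$ and consider

$$\bar\tau=h(z,\xi,X,\ddot r),\qquad \dot\xi=\chi(z,\xi,X,\ddot r),\qquad \dot z=G(z,\xi,X,\ddot r)\,s,\qquad s=\sigma(z,\xi,X). \tag{4}$$

The vector $z\in\mathbb R^N$ holds the *estimates*, which need not have a physical meaning. The auxiliary state $\xi$ and the error signal $s$ may have any finite dimensions. The law also specifies a nominal estimate $z^0$ and an initialization map $\varphi$.

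A *trial* is a solution of (1), (4) on an interval $[0,T]$ such that

$$e(0)=\dot e(0)=0,\qquad \xi(0)=\varphi\big(z(0),q(0),\dot q(0)\big).$$

Its initial plant state, its reference and its duration $T>0$ are otherwise free.

**Definition 1.** The law (4) is *error-driven* if the following hold.

- **(a)** The maps $h,\chi,G,\sigma,\varphi$ are analytic for $z$ in a ball about $z^0$ and all values of their other arguments.
- **(b)** Every trial has $s(0)=0$.
- **(c)** Every trial with $\pi=\pi^0$ and $z(0)=z^0$ has $e\equiv0$ and $s\equiv0$.

It has *at most $j$ fictitious inputs* if at most $j$ components of $\varphi$ depend on $\dot q_n$.

The law (2) is error-driven, with $z=\hat\pi$, $\varphi=\dot q$, $N=p$ and $j=k$. Integrators and filters of the tracking error can be added to $\xi$ without increasing $j$ or $N$.

**Definition 2.** Consider finite sequences of trials in which the first starts from $z^0$ and each later one inherits the estimate left by its predecessor. The law has *bounded cumulative error* if, for each $\pi$ in some neighborhood of $\pi^0$,

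$$\sup\ \sum_i|\dot e_i(T_i)|^2<\infty. \tag{5}$$

Here $e_i$ and $T_i$ are the error and duration of trial $i$, and the supremum is over all such sequences.

The next lemma shows that the usual stability proofs establish (5).

**Lemma 1.** *Suppose that for each $\pi$ near $\pi^0$ there are a function $V(z,\xi,X)$, a function $W(z)\ge0$ and a constant $c_0>0$ such that:*

*i) $V$ does not increase along solutions;*

*ii) $V\ge W(z)+c_0|\dot e|^2$;*

*iii) $V=W(z)$ at the start of every trial.*

*Then the law has bounded cumulative error.*

*Proof.* Each trial satisfies $c_0|\dot e(T)|^2\le W(z(0))-W(z(T))$. Summing bounds (5) by $W(z^0)/c_0$. ∎

We call such a $V$ a *Lyapunov function of the Slotine–Li type*. The function $W$ may depend on $\pi$ in any way, and need not be quadratic or continuous. The function (3) qualifies, because $\dot e=s_c-\Lambda_1e-\Lambda_2w$.

### B. The lower bound

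Consider a motorized trolley with horizontal position $y$. It carries $k$ pendulums with passive swing angles $\psi_i$. On each pendulum, a motor turns a balanced crossbar about the pendulum's rod through an angle $\theta_i$. The swing inertia is therefore $D_i(\theta_i)=A_i+B_i\cos^2\theta_i$. With gravity $g>0$, the Lagrangian is

$$\tfrac12m_0\dot y^2+\sum_{i=1}^k\Big[\mu_i\dot y\dot\psi_i\cos\psi_i+\tfrac12D_i\dot\psi_i^2+\tfrac12I_i\dot\theta_i^2+\mu_ig\cos\psi_i\Big].$$

With viscous friction at every joint, the equations of motion are

$$D_i\ddot\psi_i+D_i'\dot\theta_i\dot\psi_i+F_i\dot\psi_i+\mu_i(\ddot y\cos\psi_i+g\sin\psi_i)=0, \tag{6a}$$

$$m_0\ddot y+\sum_i\mu_i(\ddot\psi_i\cos\psi_i-\dot\psi_i^2\sin\psi_i)+F_0\dot y=\tau_0, \tag{6b}$$

$$I_i\ddot\theta_i-\tfrac12D_i'\dot\psi_i^2+\bar F_i\dot\theta_i=\tau_i. \tag{6c}$$

Thus $q_n=\psi$ and $q_c=(y,\theta)$. The $p=6k+2$ base parameters are $m_0$, $F_0$ and $(A_i,B_i,I_i,\mu_i,F_i,\bar F_i)$ for $1\le i\le k$. Fix any nominal value with positive definite inertia matrix, positive friction and all $B_i^0\ne0$. This robot satisfies Properties 1 and 2, and all the modeling assumptions of [7].

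**Theorem 1.** *Let $0\le j<k$. Every error-driven law for the robot (6) with at most $j$ fictitious inputs and bounded cumulative error satisfies*

$$N\ \ge\ \frac{2^{k-j}}{2k+1}.$$

*If $j=0$, then $N\ge2^k$.*

See Appendices A and B for the proof. It shows that, with fewer estimates, some plant arbitrarily close to the nominal one admits a finite list of short trials whose updates cancel to leading order while their errors add up. Repeating the list makes the cumulative error arbitrarily large and leaves the estimates almost unchanged.

### C. A matching law

Combining fictitious inputs on some joints with cleared denominators on the others attains the lower bound up to a factor $O(k^2)$.

**Theorem 2.** *Assume Properties 1 and 2, and let $0\le j\le k$. There is an error-driven law for (1) with at most $j$ fictitious inputs and the following properties.*

*i) It has a Lyapunov function of the Slotine–Li type, and hence bounded cumulative error.*

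*ii) For each $\pi$ near $\pi^0$ there is $z^*(\pi)$ such that $(e,s,z)=(0,0,z^*(\pi))$ is locally stable. A solution that starts near this point and has bounded $\dot q_n$ exists for all $t\ge0$ and satisfies $e(t)\to0$.*

*iii) It has $N\le\binom{p+k-j+1}{k-j+1}$. For the robot (6), it has $N\le(8k+3)2^{k-j}$.*

The law is constructed in Appendix C.

## IV. Consequences and scope

Theorems 1 and 2 and Lemma 1 give the following.

**Corollary 1.** *For $0\le j<k$, let $N^*(k,j)$ be the least number of estimates of an error-driven law for (6) with at most $j$ fictitious inputs and bounded cumulative error. Then*

$$\big|\log_2N^*(k,j)-(k-j)\big|\le\log_2(8k+3).$$

*The same holds if the law is instead required to have a Lyapunov function of the Slotine–Li type.*

In particular, a law of this class that uses no more estimates than (2) must keep at least $k-\log_2[(2k+1)(6k+2)]$ of its $k$ fictitious inputs. For $k=20$, the controller (2) has 122 estimates and 41 auxiliary states. With no fictitious input, more than a million estimates are needed.

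The crossbar motors play no part in the lower bound. Its proof uses only that the parameter perturbations leave $\ddot\theta$ unchanged. If $\tau_i=0$ in (6c), the robot has a single motor and $2k$ passive joints, and Theorem 1 holds with the same proof and the same numbers.

The lower bound has three limits.

1. It concerns the guarantee (5), and its proof uses arbitrarily short trials. It does not exclude a small controller that only achieves convergence in one uninterrupted run. It does show that such a controller, if error-driven, has no Lyapunov function of the Slotine–Li type.
2. Definition 1 excludes discontinuous feedback, acceleration measurements, and updates that continue while $s=0$.
3. The robot (6) is a kinematic tree. We prove no lower bound for serial arms.

## V. Conclusion

Among analytic error-driven laws with bounded cumulative error, the design of [7] is close to optimal in its use of fictitious inputs. On the robot (6), omitting $\ell$ of them requires $2^\ell$ estimates, up to a factor linear in $k$ in either direction. Whether a comparable bound holds for serial arms, or under the sole requirement of convergence in one run, remains open.

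## Appendix

### A. Two auxiliary lemmas

Fix a plant and an error-driven law. Consider the trial that starts from a plant state $x$ and an estimate $z$, with the ramp reference $r(t)=q_c(0)+t\dot q_c(0)$. Let $\mathcal U_x(z)$ and $\varepsilon_x(z)$ be the values of $G\dot s$ and $|\ddot e|^2$ at $t=0$.

**Lemma 2.** *Suppose that finitely many states $x_l$ and weights $w_l>0$ satisfy*

$$\sum_lw_l\,\mathcal U_{x_l}(z^0)=0,\qquad \sum_lw_l\,\varepsilon_{x_l}(z^0)>0.$$

*Then (5) fails for this plant.*

*Proof.* Since $s(0)=0$, we have $\dot z(0)=0$ and $\ddot z(0)=\mathcal U_x(z)$. For each $x=x_l$, uniformly for $z$ in a small closed ball about $z^0$,

$$z(T)=z+\tfrac12T^2\mathcal U_x(z)+O(T^3),\qquad |\dot e(T)|^2=T^2\varepsilon_x(z)+O(T^3).$$

Let a *round* consist of one trial from each $x_l$, of duration $\sqrt{w_l}\,T$. A round sends $z$ to

$$z^+=z+\tfrac12T^2\sum_lw_l\,\mathcal U_{x_l}(z)+O(T^3).$$

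The sum is Lipschitz in $z$ and vanishes at $z^0$. Hence, for some constant $C$,

$$|z^+-z^0|\le(1+CT^2)|z-z^0|+CT^3.$$

Fix $H>0$ and run $\lfloor H/T^2\rfloor$ rounds from $z^0$. For small $T$, induction shows that $z$ stays in the ball, and that after $i$ rounds

$$|z-z^0|\le T\big[(1+CT^2)^i-1\big]\le Te^{CH}.$$

As $T\to0$, the sum in (5) therefore tends to $H\sum_lw_l\varepsilon_{x_l}(z^0)$. Since $H$ is arbitrary, (5) fails. ∎

**Lemma 3.** *Let $\mathcal X$ be a connected open subset of a Euclidean space, and let $P:\mathcal X\to\mathbb R^l$ and $\gamma:\mathcal X\to\mathbb R^N$ be analytic. There is an integer $N_{\mathcal X}$ with the following property. Take any analytic chart with coordinates $(\Theta,w)\in O_1\times O_2$, where $\Theta=P$ and $O_2$ is connected. Then*

$$\dim\operatorname{span}\{\gamma(\Theta,w):w\in O_2\}\le N_{\mathcal X}$$

*for every $\Theta\in O_1$, with equality on an open dense subset of $O_1$.*

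*Proof.* Let $J$ be the Jacobian of $P$. The columns of $\Pi(J^\top)$ are analytic vector fields on $\mathcal X$, and they span $\ker J$ wherever $J$ is onto. For $o\in\mathcal X$, let $E(o)$ be the span of $\gamma(o)$ and of all iterated derivatives of $\gamma$ at $o$ along these fields.

Let $o=(\Theta,w)$ lie in a chart as above. A covector $\lambda$ annihilates $E(o)$ exactly when $\lambda^\top\gamma(\Theta,\cdot)$ has zero Taylor series at $w$. By analyticity, this means that it vanishes on $O_2$. Thus $E(o)$ is the span in the statement.

Set $N_{\mathcal X}:=\max_o\dim E(o)$. The maximum is attained wherever a suitable analytic minor, not identically zero, is nonzero. These points form an open dense subset of $\mathcal X$. Those lying in the chart project onto an open dense subset of $O_1$. ∎

### B. Proof of Theorem 1

**Step 1: The first instant of a trial.** We use ramp references, the estimate $z^0$, and initial states with

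$$y=0,\qquad \dot y=1,\qquad 0<\psi_i<1,\qquad 0<\theta_i<1,\qquad \omega_i:=\dot\psi_i>0.$$

Define the nominal swing inertias and accelerations

$$d_i:=A_i^0+B_i^0\cos^2\theta_i,\qquad \rho_i:=-\frac{d_i'\dot\theta_i\omega_i+F_i^0\omega_i+\mu_i^0g\sin\psi_i}{d_i}.$$

Since $d_i'=-B_i^0\sin2\theta_i\ne0$, the variables $x:=(\psi,\omega,d,\rho)$ are analytic coordinates on this set of states. By (c), the nominal plant has $\ddot y=0$, $\ddot\psi=\rho$ and $\dot s=0$ at $t=0$.

Now perturb the parameters to

$$A_i=A_i^0+a_i,\qquad F_i=F_i^0+f_i,\qquad \mu_i=\mu_i^0+\nu_i,\qquad F_0=F_0^0+f_0,$$

and leave the others nominal. The initial torque does not depend on the plant. By (6c), $\ddot\theta$ is unchanged. Write $\ddot y=\alpha$ and $\ddot\psi=\rho+u$, so that $\varepsilon_x(z^0)=\alpha^2$.

Put $c_i:=\mu_i\cos\psi_i$, and define $\delta,v\in\mathbb R^k$ by

$$\delta_i=d_i+a_i,\qquad \delta_iv_i+a_i\rho_i+f_i\omega_i+\nu_ig\sin\psi_i=0. \tag{7}$$

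Also put

$$\zeta:=c^\top v+\zeta_0(x),\qquad \zeta_0(x):=f_0+\sum_i\nu_i(\rho_i\cos\psi_i-\omega_i^2\sin\psi_i).$$

Subtracting the nominal equations from (6a) and (6b) gives

$$u_i=v_i-\frac{c_i\alpha}{\delta_i},\qquad \Big(m_0-\sum_i\frac{c_i^2}{\delta_i}\Big)\alpha=-\zeta. \tag{8}$$

The bracket is a Schur complement of $M$, so it is positive. Thus $\alpha$ has the sign of $-\zeta$.

Let $L(x)$ be $\partial\sigma/\partial\dot\psi$ at the start of the trial, with columns $L_i$. Differentiating (b) with respect to $\dot\psi$ gives $L=-(\partial_\xi\sigma)(\partial_{\dot\psi}\varphi)$. Hence $\operatorname{rank}L\le j$. Set $\mathcal K(x):=\ker L(x)$.

The plant enters $\dot s(0)$ only through $\ddot q(0)$, so $\dot s(0)=(\partial_{\dot y}\sigma)\alpha+Lu$. If $v\in\mathcal K(x)$, then (8) yields

$$\mathcal U_x(z^0)=\alpha\gamma,\qquad \gamma:=\gamma_0(x)+\sum_{i=1}^k\frac{\gamma_i(x)}{\delta_i}, \tag{9}$$

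where $\gamma_0:=G\,\partial_{\dot y}\sigma$ and $\gamma_i:=-c_iGL_i$. These $\mathbb R^N$-valued functions are analytic in $x$ and do not depend on $\Theta:=(a_1,\dots,a_k,f_1,\dots,f_k)$.

**Step 2: Choice of the plants.** For $S\subseteq\{1,\dots,k\}$, let $\mathcal K_S(x):=\{\eta\in\mathcal K(x):\eta_S=0\}$. Choose a ball $U$ of states, with center $x^*$, on which all these spaces have constant dimension. Then

$$\kappa:=\dim\mathcal K(x)\ge k-j\ge1,$$

and $\mathcal K_S(x)\ne0$ whenever $|S|<\kappa$.

Choose $\mu$ such that all $\mu_i$ and $\nu_i$ are nonzero, and $c(x^*)$ is not orthogonal to any $\mathcal K_S(x^*)$ with $|S|<\kappa$. This excludes only finitely many proper affine subspaces, so $\nu$ can be arbitrarily small. Choose $f_0$ such that $\zeta_0(x^*)=0$. Let $\Theta^*$ be given by $a=0$ and $f_i=-\nu_ig\sin\psi_i^*/\omega_i^*$.

Both $f_0$ and $\Theta^*$ tend to zero with $\nu$. We fix $\nu$ so small that (5) holds for all $\Theta$ near $\Theta^*$. From now on, $\Theta$ is the only parameter that varies. Shrink $U$ so that the nonorthogonality conditions hold throughout it.

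Let $\mathcal H(x):=\{v\in\mathcal K(x):\zeta=0\}$. If $|S|<\kappa$, any $v\in\mathcal K(x)$ can be moved into $\mathcal H(x)$ by adding an element of $\mathcal K_S(x)$. This gives:

> **(★)** If a function on $\mathcal K(x)$ depends only on $v_S$, with $|S|<\kappa$, and vanishes on $\mathcal H(x)$, then it vanishes on $\mathcal K(x)$.

The definition of $\gamma_i$ also gives

$$\sum_{i=1}^k\frac{\eta_i}{c_i}\,\gamma_i(x)=0\qquad\text{for all }\eta\in\mathcal K(x). \tag{10}$$

**Step 3: Bounded error forces a drop in dimension.** Define

$$\mathcal W:=\{(x,\delta,v):x\in U,\ \delta\in\mathbb R^k,\ v\in\mathcal K(x)\},\qquad \mathcal Z:=\mathcal W\cap\{\zeta=0\}.$$

The form $c^\top v$ is nonzero on $\mathcal K(x)$. After shrinking $U$, an analytic frame of $\mathcal K$ therefore identifies $\mathcal Z$ with $U\times\mathbb R^{k+\kappa-1}$. It identifies $\mathcal W$ with $\mathcal Z\times\mathbb R$, the last coordinate being $\zeta$.

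Solving (7) for $\Theta$ defines an analytic map $P:\mathcal W\to\mathbb R^{2k}$, namely

$$a_i=\delta_i-d_i,\qquad f_i=\frac{d_i\rho_i-\nu_ig\sin\psi_i}{\omega_i}-\delta_i\,\frac{v_i+\rho_i}{\omega_i}. \tag{11}$$

The function $\bar\gamma:=\delta_1\cdots\delta_k\,\gamma$ is analytic on all of $\mathcal W$. These objects make sense even where $\delta$ corresponds to no physical plant. We will use (5) only for $\Theta$ near $\Theta^*$.

The manifold $\mathcal Z$ contains the two points

$$o_0:=(x^*,0,0),\qquad o_1:=(x^*,d^*,0),$$

and $P(o_1)=\Theta^*$. On $\delta=0$, the map (11) is independent of $v$ and has an invertible Jacobian with respect to $(d,\rho)$. So $P|_{\mathcal Z}$ is a submersion at $o_0$, and by analyticity on a dense subset of $\mathcal Z$.

At any such point, $(P,\zeta)$ is a submersion of $\mathcal W$. It extends to analytic coordinates $(\Theta,\zeta,w)$ ranging over a product of balls centered at the point. Call this chart a *box*. Within a box, set

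$$E_{\mathcal W}(\Theta):=\operatorname{span}_{\zeta,w}\bar\gamma(\Theta,\zeta,w),\qquad E_{\mathcal Z}(\Theta):=\operatorname{span}_{w}\bar\gamma(\Theta,0,w).$$

Take a box so close to $o_1$ that all its points have $\delta_i>0$ and all its plants satisfy (5). We claim that $E_{\mathcal Z}(\Theta)\ne E_{\mathcal W}(\Theta)$ for each of its values of $\Theta$.

Suppose instead that both equal $E$. Let $\mathcal C\subseteq E$ be the convex cone generated by the vectors $\alpha\gamma$ at the points of the box with this $\Theta$ and $\zeta\ne0$. By (9), these are vectors $\mathcal U_x(z^0)$ for one fixed plant, and each has $\varepsilon_x(z^0)=\alpha^2>0$.

By (8), each generator is a positive multiple of $-\operatorname{sign}(\zeta)\bar\gamma$. Letting $\zeta\to0$ from either side shows that the closure of $\mathcal C$ contains $\pm\bar\gamma(\Theta,0,w)$ for all $w$. So $\mathcal C$ is dense in $E$. A dense convex subset of a finite-dimensional space is the whole space, so $\mathcal C=E$.

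The negative of any generator is thus a nonnegative combination of generators. Lemma 2 then contradicts (5), which proves the claim. Applying Lemma 3 to $P$ and $\bar\gamma$ on $\mathcal Z$ and on $\mathcal W$, we obtain

$$N_{\mathcal Z}<N_{\mathcal W}. \tag{12}$$

**Step 4: A separating function near $\delta=0$.** Now take a box centered at $o_0$. By Lemma 3, it contains a value $\Theta_1$ at which the two spans have dimensions $N_{\mathcal Z}$ and $N_{\mathcal W}$.

Choose $w_1,\dots,w_{N_{\mathcal Z}}$ such that the matrix $Q(\Theta)$ with columns $\bar\gamma(\Theta,0,w_l)$ has independent columns at $\Theta_1$. By (12), some $\bar\gamma(\Theta_1,\zeta',w')$ lies outside their span. Define the analytic map

$$\lambda(\Theta):=\Pi(Q(\Theta))\,\bar\gamma(\Theta,\zeta',w').$$

For a dense set of $\Theta$, the columns of $Q(\Theta)$ are independent and hence span $E_{\mathcal Z}(\Theta)$. By continuity, $\lambda(P)^\top\bar\gamma$ vanishes on the part of $\mathcal Z$ in the box. It is nonzero at $(\Theta_1,\zeta',w')$, so it vanishes on no open subset of the box.

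Therefore, near $o_0$ and for $\delta_1\cdots\delta_k\ne0$, the function

$$\phi:=\lambda(P)^\top\gamma=\phi_0+\sum_{i=1}^k\frac{\phi_i}{\delta_i},\qquad \phi_i:=\lambda\big(P(x,\delta,v)\big)^\top\gamma_i(x),$$

vanishes on $\mathcal Z$ but not identically on $\mathcal W$.

**Step 5: Its lowest monomial involves at least $\kappa$ variables.** Shrink $U$ about $x^*$ and expand in $\delta$:

$$\phi_i=\sum_{\beta\ge0}\Phi_{i,\beta}(x,v)\,\delta^\beta,\qquad \phi=\sum_\beta\Phi_\beta(x,v)\,\delta^\beta.$$

An exponent in the second sum has at most one negative entry, and that entry is $-1$.

In (11), the variable $v_l$ occurs only through the product $\delta_lv_l$. So $\Phi_{i,\beta}$ is a polynomial in $v_{\operatorname{supp}\beta}$, with coefficients analytic in $x$. For $U$ small, $\mathcal H(x)$ passes close to $v=0$. By Step 4, each polynomial $\Phi_\beta(x,\cdot)$ vanishes on a nonempty relatively open subset of the affine space $\mathcal H(x)$, hence on all of it.

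Call $\beta$ *active* if $\Phi_\beta$ is not identically zero on the connected manifold

$$\mathcal F:=\{(x,v):x\in U,\ v\in\mathcal K(x)\}.$$

Active exponents exist by Step 4. If one of them has a negative entry, renumber the pendulums so that this is its first entry. Let $\beta$ be the lexicographically least active exponent. It exists because all entries are at least $-1$. Put $S:=\operatorname{supp}\beta$. We claim that

$$|S|\ge\kappa. \tag{13}$$

By (★), it suffices to show that on each $\mathcal K(x)$ the function $\Phi_\beta$ depends only on $v_S$.

*Case 1: some active exponent has a negative entry.* Then $\beta_1=-1$ and $\Phi_\beta=\Phi_{1,\beta+1_1}$, which depends only on $v_S$.

*Case 2: no active exponent has a negative entry.* For $l\ge1$ with $l\notin\operatorname{supp}\beta'$, the function $\Phi_{l,\beta'}$ is the coefficient of $\delta^{\beta'-1_l}$ in $\phi$. Hence

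$$\Phi_{l,\beta'}=0\ \text{ on }\mathcal F\qquad\text{if }l\ge1\text{ and }l\notin\operatorname{supp}\beta'. \tag{14}$$

We have $\Phi_\beta=\Phi_{0,\beta}+\sum_{i=1}^k\Phi_{i,\beta+1_i}$. The first term and the terms with $i\in S$ depend only on $v_S$. A term with $i\notin S$ depends only on $v_S$ and $v_i$, and there are two possibilities.

- Every $\eta\in\mathcal K_S(x)$ has $\eta_i=0$. Then $v_S$ determines $v_i$ on $\mathcal K(x)$.
- Some $\eta\in\mathcal K_S(x)$ has $\eta_i\ne0$. By (10), $\sum_l(\eta_l/c_l)\Phi_{l,\beta+1_i}=0$. The terms with $l\in S$ vanish because $\eta_l=0$. Those with $l\notin S\cup\{i\}$ vanish by (14). So $\Phi_{i,\beta+1_i}=0$ on $\mathcal K(x)$.

In both cases the term depends only on $v_S$. This proves (13).

**Step 6: Counting partial derivatives.** Rewrite (7) as

$$f_i=-\Omega_i-\Sigma_ia_i,\qquad \Omega_i:=\frac{d_iv_i+\nu_ig\sin\psi_i}{\omega_i},\qquad \Sigma_i:=\frac{v_i+\rho_i}{\omega_i}.$$

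The map $(x,v)\mapsto(d,\Omega,\Sigma)$ is a submersion of $\mathcal F$ at $(x^*,0)$. Indeed, on $v=0$ its Jacobian with respect to $(d,\psi,\rho)$ is invertible, because $\nu_ig\cos\psi_i\ne0$.

By analyticity, there are points of $\mathcal F$ arbitrarily close to $(x^*,0)$ at which $\Phi_\beta\ne0$. Choose one, and let $\bar d$ be its value of $d$. By the implicit function theorem, an analytic family $d\mapsto(x(d),v(d))\in\mathcal F$ passes through this point, along which $\Omega$ and $\Sigma$ are constant. The function

$$\bar\lambda(a):=\lambda\big(a,(-\Omega_i-\Sigma_ia_i)_i\big)$$

then does not depend on $d$. For $d$ near $\bar d$ and $a$ near $-\bar d$, define $\mathcal T(d,a):=\phi(x(d),a+d,v(d))$. It has the two expressions

$$\mathcal T(d,a)=\bar\lambda(a)^\top\Big[\gamma_0(x(d))+\sum_i\frac{\gamma_i(x(d))}{a_i+d_i}\Big]=\sum_{\beta'\ge_{\rm lex}\beta}\Phi_{\beta'}\big(x(d),v(d)\big)\,(a+d)^{\beta'}. \tag{15}$$

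For each $R\subseteq S$, let $\mathcal T_R(a)$ be the derivative $\big(\prod_{i\in R}\partial_{d_i}\big)\mathcal T$, taken at fixed $a$ and evaluated at $d=\bar d$.

The series in (15) can be differentiated term by term, since it becomes a convergent power series after multiplication by $\prod_i(a_i+d_i)$. Every resulting power of $a+\bar d$ has an exponent $\beta'-1_{R'}$, with $\beta'\ge_{\rm lex}\beta$ and $R'\subseteq R$. The least of these is $\beta-1_R$, and it arises only from $\beta'=\beta$ and $R'=R$. Its coefficient is $\Phi_\beta\prod_{i\in R}\beta_i\ne0$.

The $2^{|S|}$ functions $\mathcal T_R$ thus have distinct least exponents, so they are linearly independent.

By the first expression in (15), all of them lie in the span of the $(2k+1)N$ functions

$$\bar\lambda_l(a),\qquad \frac{\bar\lambda_l(a)}{a_i+\bar d_i},\qquad \frac{\bar\lambda_l(a)}{(a_i+\bar d_i)^2}\qquad(1\le l\le N,\ 1\le i\le k).$$

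Together with (13), this gives $(2k+1)N\ge2^{|S|}\ge2^{k-j}$.

If $j=0$, then $L=0$ and $\gamma_1=\dots=\gamma_k=0$. Only the $N$ functions $\bar\lambda_l$ are then needed, so $N\ge2^k$. ∎

### C. Proof of Theorem 2

**The reduced model.** Let $\ell:=k-j$. Let $q^{(1)}$ contain the first $\ell$ passive coordinates, and $q^{(2)}$ the remaining $j+m$ coordinates. Partition $M$ and $b$ accordingly, and set

$$\Delta:=\det M_{11},\qquad \mathcal M:=\Delta\,(M_{22}-M_{21}M_{11}^{-1}M_{12}),\qquad \mathcal B:=\Delta\,(b^{(2)}-M_{21}M_{11}^{-1}b^{(1)}).$$

For $\ell=0$, these are $1$, $M$ and $b$. Eliminating $\ddot q^{(1)}$ from (1) gives

$$\mathcal M\ddot q^{(2)}+\mathcal B=\Delta\begin{pmatrix}0_j\\ \bar\tau\end{pmatrix}. \tag{16}$$

The triple $(\mathcal M,\mathcal B,\Delta)$ is a polynomial in $\pi$ of degree at most $\ell+1$. As $\pi$ ranges over $\mathbb R^p$, these triples span a space of functions of $(q,\dot q)$ of dimension $N\le\binom{p+\ell+1}{\ell+1}$.

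Fix a basis of this space, and let $(\mathcal M_z,\mathcal B_z,\Delta_z)$ be the element with coordinates $z\in\mathbb R^N$. Let $z^*(\pi)$ be the coordinates of the true triple, which are polynomial in $\pi$, and put $z^0:=z^*(\pi^0)$. By Property 1, $\mathcal M_z$ and $\Delta_z$ are bounded and uniformly positive definite for $z$ in a ball about $z^0$.

**The law.** We apply the construction of [7] to (16). Let $\xi\in\mathbb R^j$ be initialized at the last $j$ passive velocities, and put

$$\bar\xi:=\begin{pmatrix}\xi\\ \dot r-e\end{pmatrix},\qquad s:=\dot q^{(2)}-\bar\xi=\begin{pmatrix}s_n\\ \dot e+e\end{pmatrix}.$$

Define the matrix $\Psi$ by

$$\Psi z'=\mathcal M_{z'}\dot{\bar\xi}+\mathcal B_{z'}-\tfrac12\dot{\mathcal M}_{z'}s-\Delta_{z'}\begin{pmatrix}0_j\\ \bar\tau\end{pmatrix}\qquad\text{for all }z'\in\mathbb R^N,$$

where $\dot{\mathcal M}_{z'}$ is the time derivative at fixed $z'$ and depends only on $(q,\dot q)$. For a scalar gain $K>0$, the law is

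$$\Psi z=Ks,\qquad \dot z=-\Psi^\top s. \tag{17}$$

The first $j$ rows of $\Psi z=Ks$ determine $\dot\xi$, because the leading $j\times j$ block of $\mathcal M_z$ is invertible. The other rows then determine $\bar\tau$, because $\Delta_z>0$. The resulting maps are analytic and use no plant accelerations. Conditions (a) and (b) of Definition 1 hold.

**Proof of i) and ii).** Equations (16) and (17) give

$$\mathcal M\dot s+\tfrac12\dot{\mathcal M}s=-\Psi z^*=-Ks+\Psi(z-z^*).$$

The function $V:=\tfrac12s^\top\mathcal Ms+K|e|^2+\tfrac12|z-z^*|^2$ therefore satisfies

$$\dot V=-K|s|^2+2Ke^\top\dot e=-K\big(|s_n|^2+|\dot e|^2+|e|^2\big).$$

A nominal trial starts with $V=0$, which proves (c). Lemma 1 applies with $W=\tfrac12|z-z^*|^2$, which proves i).

The function $V$ is bounded above and below by positive multiples of $|(e,s,z-z^*)|^2$, uniformly in $q$. This gives local stability, and keeps $z$ in a compact subset of its ball when $V(0)$ is small. If $\dot q_n$ is also bounded, the whole state is bounded on finite time intervals, so the solution exists for all $t\ge0$. Both $e$ and $\dot e$ are then square integrable, which implies $e\to0$.

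**Proof of iii).** The general bound was obtained above. For the robot (6), $M_{11}=\operatorname{diag}(D_1,\dots,D_\ell)$, and each swing acceleration is coupled only to the trolley. Let $\mathbf t$ be the unit vector of the trolley coordinate in $q^{(2)}$, and put $b_i=D_i'\dot\theta_i\dot\psi_i+F_i\dot\psi_i+\mu_ig\sin\psi_i$. Then

$$(\mathcal M,\mathcal B,\Delta)=\Delta\,\big(M_{22},b^{(2)},1\big)-\sum_{i=1}^{\ell}\frac{\Delta}{D_i}\big(\mu_i^2\cos^2\psi_i\,\mathbf t\mathbf t^\top,\ \mu_ib_i\cos\psi_i\,\mathbf t,\ 0\big).$$

The function $\Delta=\prod_{i\le\ell}(A_i+B_i\cos^2\theta_i)$ lies in a fixed space of dimension $2^\ell$. Each $\Delta/D_i$ lies in one of dimension $2^{\ell-1}$. The first triple on the right is affine in $\pi$, and the $i$th triple in the sum is linear in $(\mu_i^2,\mu_iB_i,\mu_iF_i)$. Hence

$$N\le(6k+3)2^\ell+3\ell\,2^{\ell-1}\le(8k+3)2^{k-j}.\qquad∎$$
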